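\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{times,cite,amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewenvironment{proof}{\vspace{.1cm}\noindent{\sc Proof.}\ }{$\hfill\Box$\vspace{.2cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{\LARGE \bf Minimal-Order Continuous Estimators for Range-Only Mapping under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In range-only mapping, a moving agent recovers the positions of landmarks from its distances to them. The usual globally convergent estimators keep at least $n$ states per landmark in $\R^n$, although only $n-1$ bearing coordinates are unknown. In this paper, we determine how many states are needed. For persistently exciting motion, with known bounds on the excitation, the speed and the ranges, we construct a globally exponentially convergent estimator for $m$ static landmarks with $m(n-1)+1$ states, that is, $m+1$ in the plane. Its rate is independent of $m$ and its overshoot is polynomial in $m$. It is time-invariant if range rates are measured. Otherwise it uses periodic gains and the agent's acceleration, which is assumed bounded. Conversely, if the landmarks may lie in any direction around the path, no continuous estimator with fewer states converges uniformly in the landmark positions. The design stores parts of some estimates in the unused radial coordinates of others. It extends to observers that contract in a constant metric towards a compact part of a submanifold with trivial normal bundle.
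\end{abstract}

\section{Introduction}
An agent with an acoustic or ultra-wideband ranging device can measure how far away a landmark is, but not in which direction it lies. Range-only mapping recovers these directions from the way the distances change as the agent moves. Since a map may contain many landmarks, a basic question is how many state variables a dynamic estimator must carry for each of them.

Filters based on linearization, such as the equivariant filter of \cite{ge}, perform well in experiments but come without a global guarantee. Global convergence is usually obtained by making the problem linear. In $\R^n$ this takes $n$ states per landmark when range rates are available \cite{tan}, and $n+1$ or more in \cite{dandach,batista,hamel}, not counting gain matrices. These designs estimate the range although it is measured, whereas the theory of reduced-order observers \cite{luenberger} suggests that $n-1$ states per landmark should suffice. Marcantoni, Jayawardhana and Bunte \cite{source} proposed a planar estimator with only one angle per landmark, and this approach was later used for formation control \cite{chen}. Their contraction argument assumes a cone condition between the velocity and the \emph{estimated} bearing. It therefore leaves open whether so few states are compatible with global convergence.

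In this paper, we show that the minimal order for $m$ landmarks is
\[
q=m(n-1)+1 .
\]
The upper bound holds under the usual persistent excitation condition \cite{hamel}, with known bounds on the excitation, the speed and the ranges. The estimator is explicit and time-invariant when range rates are measured. Range rates can be dispensed with, at the same order, by using periodic gains and a bounded, measured acceleration. The lower bound applies to every continuous estimator that converges uniformly in the landmark positions, provided that these may surround the path. In particular, a single landmark needs $n$ states, so any design that treats the landmarks separately needs $mn$. Although the landmarks are unrelated, estimating them together saves $m-1$ states, which in the plane is almost half.

The reason is that an estimate needs its radial coordinate only while it is wrong, in order to cross the unit ball and escape from a mirror solution. Once it is right, this coordinate can hold part of another estimate. We arrange the estimates in a tree so that the hand-over is automatic and the constants grow only polynomially in $m$. The same idea applies to other contracting observers, whose excess dimension is then paid once instead of $m$ times.

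Several ingredients are known. Reading an estimate from a projected state is the device of dual averaging \cite{nesterov}, and our Lyapunov function is a weighted Fenchel coupling \cite{mertikopoulos}. Output derivatives are removed by Luenberger's substitution, which was recently applied to a bearing-only estimator in \cite{sui}. The lower bound is a homological argument in the spirit of \cite{bhat}. The reuse of occupied memory is loosely analogous to catalytic computation \cite{buhrman}. To our knowledge, the sharing construction and the exact order are new.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:design} presents the estimator, proves its convergence and shows that its order is minimal. Section~\ref{sec:ext} treats other observers and shows what remains possible with one angle per planar landmark.

\section{Preliminaries and Problem Formulation}
\label{sec:pre}
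We first state the estimation problem and then describe how several estimators can share their states. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm. Relations that involve derivatives of absolutely continuous functions hold almost everywhere.

\subsection{Systems description and problem formulation}
Let $n\ge2$. An agent with position $p\in\R^n$ and continuous velocity $u$ measures its distances to the static landmarks $l_1,\dots,l_m$:
\begin{equation}\label{eq:sys}
\dot p=u,\qquad y_j=\|l_j-p\|,\qquad j=1,\dots,m.
\end{equation}
The relative positions are $r_j=l_j-p$ and the bearings are $v_j=r_j/y_j$. They satisfy
\begin{equation}\label{eq:bearing}
\dot y_j=-\ip{u}{v_j},\qquad \dot v_j=-(u+\dot y_jv_j)/y_j .
\end{equation}

\begin{assumption}\label{ass}
There are known positive constants $y_{\min},y_{\max},\bar u,T,\mu$ such that, for all $j$ and all $t\ge0$, we have $y_{\min}\le y_j(t)\le y_{\max}$, $\|u(t)\|\le\bar u$ and
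\begin{equation}\label{eq:pe}
\int_t^{t+T}u(\tau)u(\tau)^\top d\tau\ \ge\ \mu I .
\end{equation}
\end{assumption}

An estimator of order $q$ is a system
\begin{equation}\label{eq:form}
\dot z=F(t,z,y,u,\dot u),\qquad \hat r=G(t,z,y,u),
\end{equation}
with $z\in\R^q$, locally Lipschitz $F$ and $G$, and complete solutions for all $C^1$ signals $y$ with values in $[y_{\min},y_{\max}]^m$. It is \emph{rate-aided} if $F$ may also depend on $\dot y$. Time is not counted as a state. The estimator \emph{converges uniformly} if, for the given path and each initial state, $\max_j\|\hat r_j(t)-r_j(t)\|\to0$ uniformly over the landmark positions allowed by Assumption~\ref{ass}.

\noindent{\bf Minimal-Order Mapping Problem:} Find the smallest order of a uniformly convergent estimator for \eqref{eq:sys}, and design an estimator of that order.

\subsection{Estimators with spare coordinates}
The building block is an estimator with $N$ states, $c$ of whose coordinates can be steered from outside without spoiling its estimate. Fix integers $1\le c<N$ and numbers $k,R>0$, and put $Q=[-R,R]$. An \emph{envelope} of rate $\lambda$ is a function
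\[
E(t)=E_0e^{-\lambda(t-t_0)}+E_1,\qquad E_0,E_1\ge0,\quad t\ge t_0 .
\]

\begin{definition}\label{def:cell}
A \emph{cell} consists of
\begin{itemize}
\item a globally Lipschitz map $s:\R^N\to\R^c$;
\item a continuous map $h(t,x,a)\in Q^N$, defined for $x\in\R^N$ and $a\in Q^c$, which is Lipschitz in $(x,a)$ and is computed from the measurements at time $t$;
\item reference states $X(t,\sigma)\in Q^N$, for $\sigma\in Q^c$, with $s(X(t,\sigma))=\sigma$.
\end{itemize}
There must be constants $C>0$ and $0<\lambda\le k/2$ with the following property. Let $E$ be an envelope of rate $\lambda$, let $a(t)\in Q^c$ be measurable, and suppose that
\begin{equation}\label{eq:cell}
\dot x=k\big(h(t,x,a)-x\big)+d,\qquad \|d(t)\|\le E(t),
\end{equation}
with $\|x(t_0)-X(t_0,\sigma_0)\|\le E_0$ for some $\sigma_0\in Q^c$. Then $s=s(x(t))$ satisfies, for $t\ge t_0$ and all $\sigma\in Q^c$,
\begin{align}
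\|\dot s-k(a-s)\|&\le CE, \label{eq:P1}\\
\|x-X(t,\sigma)\|&\le C\big(E+\|s-\sigma\|\big). \label{eq:P2}
\end{align}
\end{definition}

The reference states are states at which the estimate is exact, and they are used only in the analysis. By \eqref{eq:P1}, the spare coordinate $s$ behaves like a state variable driven by the command $a$.

Given $m$ cells with the same $s$ and the same constants, stack their states into $\mathbf x=(x_1,\dots,x_m)$ and the vectors $h_j=h_j(t,x_j,a_j)$ into $\mathbf h$. For $j=2,\dots,m$, the superscript $[j]$ selects the entries $(j-2)c+1,\dots,(j-1)c$ of a stacked vector. The superscript $\mathrm{tail}$ selects the remaining $m(N-c)+c$ entries. The \emph{merged estimator} stores only $\xi=\mathbf x^{\mathrm{tail}}$ and is defined by
\begin{equation}\label{eq:merged}
\left\{\begin{aligned}
\mathbf x^{[j]}&=s(x_j),\quad a_j=\mathbf h^{[j]}\quad(j\ge2),\qquad a_1=0,\\
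\dot\xi&=k\big(\mathbf h^{\mathrm{tail}}-\xi\big).
\end{aligned}\right.
\end{equation}
We say that cell $j$ \emph{serves} cell $i$ if $\mathbf x^{[j]}$ contains an entry of $x_i$. In that case
\begin{equation}\label{eq:serve}
j-1>(N/c)(i-1),
\end{equation}
and in particular $j>i$. Thus \eqref{eq:merged} has no algebraic loop: one computes $x_m,\dots,x_1$ from $\xi$, and then $h_1,\dots,h_m$. Each cell is evaluated once, and the right-hand side is globally Lipschitz in $\xi$.

The reference of the merged estimator is $\xi^*=(\mathbf x^*)^{\mathrm{tail}}$, where $x_1^*=X_1(t,0)$ and, recursively, $x_j^*=X_j(t,(\mathbf x^*)^{[j]})$. Decoding $\xi^*$ by \eqref{eq:merged} returns $\mathbf x^*$, and $\|\xi^*\|_\infty\le R$.

\section{Minimal-Order Bearing Estimator Design}
\label{sec:design}
We describe the cell for one landmark and drop the index $j$. For $x\in\R^n$ put
\[
\rho=\|x\|,\qquad g=\max\{1,\rho\},\qquad w=x/g .
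\]
The projection $w$ of $x$ onto the unit ball is the bearing estimate, and $\hat r=yw$. For a gain $\gamma>0$, define the range-rate mismatch $\beta$ and the update direction $f$ by
\begin{equation}\label{eq:f}
\beta=\dot y+\ip{u}{w},\qquad f=-\frac{u+\dot yw}{y}-\gamma\beta u .
\end{equation}
Take $N=n$, $c=1$, $R=3/2$, $k=32(\bar u/y_{\min}+\gamma\bar u^2)$ and $0<\varepsilon\le1/16$. The cell is
\begin{equation}\label{eq:design}
\left\{\begin{aligned}
s(x)&=(\rho-1)/\varepsilon-2,\\
h(t,x,a)&=\big(1+\varepsilon(2+a)\big)w+\min\{g,2\}f/k,\\
X(t,\sigma)&=\big(1+\varepsilon(2+\sigma)\big)v(t).
\end{aligned}\right.
\end{equation}
Since $\|f\|\le k/16$, we have $\|h\|\le11/8$.

The proposed estimator is \eqref{eq:merged} with the cells \eqref{eq:design}. Its order is $m(n-1)+1$. For three planar landmarks, for example, it stores $x_2,x_3\in\R^2$ and reads the remaining estimate from their lengths as $x_1=(s(x_2),s(x_3))$.

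\subsection{Analysis of a single cell}
We first show that the estimate of one landmark converges whatever commands it receives.

\begin{proposition}\label{prop:cell}
Let Assumption~\ref{ass} hold and let $\gamma>0$. There is $\varepsilon_0\in(0,1/16]$, depending only on $\gamma$ and the constants in the assumption, such that \eqref{eq:design} is a cell for $0<\varepsilon\le\varepsilon_0$. Its constants $C,\lambda$ depend only on the same data and on $\varepsilon$.
\end{proposition}

\begin{proof}
Consider a solution as in Definition~\ref{def:cell}, with $\lambda\le k/2$ to be fixed in Step 4. Put
\begin{gather*}
e=w-v,\qquad \eta=1-\|w\|,\qquad b=2+a\in[\tfrac12,\tfrac72],\\
\omega=\sqrt{\beta^2+\varepsilon\eta}.
\end{gather*}
By \eqref{eq:bearing} and \eqref{eq:f},
\begin{equation}\label{eq:fe}
\beta=\ip{u}{e},\qquad f-\dot v=-(\dot y/y)e-\gamma\beta u .
\end{equation}
In Steps 1--4, $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on $\varepsilon$ or $\lambda$.

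\emph{Step 1: saturation.} Let $\zeta=\max\{\rho-2,0\}$. Since $\|h\|<2$ and $\|X\|<2$, we have $\dot\zeta\le-k\zeta+E$ and $\zeta(t_0)\le E_0$. Hence $\zeta\le CE$. As $\min\{g,2\}=g-\zeta$, equation \eqref{eq:cell} becomes
\begin{equation}\label{eq:xdot}
\dot x=k(1+\varepsilon b-g)w+gf+\tilde d,
\end{equation}
where $\tilde d=d-\zeta f$ satisfies $\|\tilde d\|\le CE$.

\emph{Step 2: dissipation.} Let $\Phi(x)=\rho^2/2$ for $\rho\le1$ and $\Phi(x)=\rho-1/2$ for $\rho\ge1$. Then $\Phi$ is $C^1$ with $\nabla\Phi=w$. Define
\[
V=y^2\big(\Phi(x)-\ip{x}{v}+\tfrac12\big)=\tfrac12y^2g\|e\|^2 .
\]
Because $\ip{v}{\dot v}=0$, we have $\ip{x}{\dot v}=g\ip{e}{\dot v}$, and so
\[
\dot V=2(\dot y/y)V+y^2\ip{e}{\dot x-g\dot v}.
\]
When \eqref{eq:fe} and \eqref{eq:xdot} are inserted, the terms in $\dot y$ cancel:
\[
\dot V=-\gamma y^2g\beta^2+ky^2(1+\varepsilon b-g)\ip{e}{w}+y^2\ip{e}{\tilde d}.
\]
Now $2\ip{e}{w}=\|e\|^2-(1-\|w\|^2)$, and either $g=1$ or $\|w\|=1$. In both cases
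\[
2(1+\varepsilon b-g)\ip{e}{w}\le\varepsilon b\big(\|e\|^2-\eta\big).
\]
It follows that
\begin{equation}\label{eq:Vdot}
\dot V\le-c_0\omega^2+C\varepsilon\|e\|^2+C\|e\|E .
\end{equation}

\emph{Step 3: excitation.} We compare $ye$ with a vector whose speed is controlled by $\omega$. Let
\[
\psi=x/\max\{\rho,1-\varepsilon\},\qquad \tilde r=y\psi-r .
\]
Checking the cases $\rho\ge1$, $1-\varepsilon\le\rho<1$ and $\rho<1-\varepsilon$ gives
\begin{equation}\label{eq:psi}
\|\psi-w\|\le\min\{\varepsilon,\eta\}\le\omega .
\end{equation}
Thus $\|\tilde r-ye\|\le C\omega$ and $|\ip{u}{\tilde r}|\le C\omega$. We claim that
\begin{equation}\label{eq:slow}
\|\dot{\tilde r}\|\le C(\omega+E).
\end{equation}
If $\rho<1-\varepsilon$, then $w=x$ and $\varepsilon\le\omega$, and \eqref{eq:xdot} gives
\[
(1-\varepsilon)\dot{\tilde r}=-\varepsilon u-\gamma y\beta u+k\varepsilon byx+y\tilde d ,
\]
which implies \eqref{eq:slow}. If $\rho\ge1-\varepsilon$, then $\psi=x/\rho$ and $\dot\psi=P(gf+\tilde d)/\rho$, where $P=I-\psi\psi^\top$. Therefore
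\begin{align*}
\dot{\tilde r}={}&\big(\beta+\ip{u}{\psi-w}\big)\psi+(1-g/\rho)Pu\\
&-(g/\rho)\gamma y\beta Pu+yP\tilde d/\rho .
\end{align*}
Here $\eta\le\varepsilon$, so $|1-g/\rho|\le2\eta\le2\omega$, and \eqref{eq:slow} follows from \eqref{eq:psi}.

Let $\mathcal I\subset[t_0,\infty)$ be an interval of length $T$ and let $t\in\mathcal I$. By \eqref{eq:pe} and \eqref{eq:slow},
\begin{align*}
\mu\|\tilde r(t)\|^2&\le\int_{\mathcal I}\ip{u(\tau)}{\tilde r(t)}^2d\tau\\
&\le2\int_{\mathcal I}\ip{u}{\tilde r}^2+2\bar u^2T\Big(\int_{\mathcal I}\|\dot{\tilde r}\|\Big)^2\\
&\le C\int_{\mathcal I}(\omega^2+E^2).
\end{align*}
Integrating over $t$ and using $\|\tilde r-ye\|\le C\omega$, we obtain
\begin{equation}\label{eq:obs}
\int_{\mathcal I}\|e\|^2\le C\int_{\mathcal I}(\omega^2+E^2).
\end{equation}

\emph{Step 4: decay.} Integrate \eqref{eq:Vdot} over $\mathcal I=[t,t+T]$, and use \eqref{eq:obs} and Young's inequality. Since the constants do not depend on $\varepsilon$, there is $\varepsilon_0$ such that, for $\varepsilon\le\varepsilon_0$,
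\begin{equation}\label{eq:drop}
V(t+T)-V(t)\le-c_0\int_{\mathcal I}\|e\|^2+CE(t)^2 .
\end{equation}
From $g\le2+\zeta$ and $\|e\|\le2$ we get $V\le C(\|e\|^2+E^2)$. By \eqref{eq:Vdot}, $\dot V$ has an upper bound of the same form. Averaging $V(t+T)=V(\tau)+\int_\tau^{t+T}\dot V$ over $\tau\in\mathcal I$ gives $V(t+T)\le C\int_{\mathcal I}(\|e\|^2+E^2)$. With \eqref{eq:drop}, this yields a constant $c_1>0$ such that
\[
(1+c_1)V(t+T)\le V(t)+CE(t)^2 .
\]
Fix $\lambda\in(0,k/2]$ with $e^{2\lambda T}\le1+c_1/2$. The projection onto the unit ball is $1$-Lipschitz and maps $X$ to $v$, so $\|e(t_0)\|\le E_0$ and $V(t_0)\le CE(t_0)^2$. Since $E(t)\le e^{\lambda T}E(t+T)$, induction gives $V\le CE^2$ at the times $t_0+iT$. Between these times we use $\dot V\le C(V+E^2)$. Hence
\begin{equation}\label{eq:edecay}
\|e(t)\|\le CE(t),\qquad t\ge t_0 .
\end{equation}

\emph{Step 5: the spare coordinate.} For $x\ne0$ let $\hat v=x/\rho$. The radial component of \eqref{eq:cell} gives
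\[
\varepsilon\big(\dot s-k(a-s)\big)=-k(1+\varepsilon b)\eta+\ip{\hat v}{\min\{g,2\}f+d}.
\]
At almost all times with $x=0$ we have $\dot\rho=0$, and the same identity holds without the last term. Moreover $\eta\le\|e\|$ and $\|\hat v-v\|\le2\|e\|$. By \eqref{eq:fe},
\[
|\ip{\hat v}{f}|\le|\ip{\hat v-v}{\dot v}|+\|f-\dot v\|\le C\|e\| .
\]
So \eqref{eq:edecay} implies \eqref{eq:P1}, with a constant that depends on $\varepsilon$. Finally, $x=gw$ and $1\le\|X\|\le2$ give $\|x-X(t,\sigma)\|\le\varepsilon|s-\sigma|+2\|e\|$, which proves \eqref{eq:P2}.
\end{proof}

\subsection{Convergence analysis}
The merged estimator contains feedback: a cell sends commands to the cells that serve it, and their errors disturb it. However, Definition~\ref{def:cell} allows arbitrary commands, so the interconnection can be analyzed as a cascade.

\begin{lemma}\label{lem:share}
Consider \eqref{eq:merged} for any $m$ cells with the same $s$ and the same constants. Allow each $h_j$ to be replaced by $h_j+\nu_j(t)\in Q^N$, where $\|\nu_j\|\le\bar\nu$. There are $C',\alpha>0$, independent of $m$, such that every solution satisfies, for $t\ge t_0$,
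\begin{multline}\label{eq:main}
\max_j\|x_j(t)-x_j^*(t)\|\\
\le C'm^\alpha\big(e^{-\lambda(t-t_0)}\|\xi(t_0)-\xi^*(t_0)\|_\infty+\bar\nu\big).
\end{multline}
\end{lemma}

\begin{proof}
Let $E$ be the envelope in parentheses in \eqref{eq:main}. Let $\ell_i$ be the largest $\ell$ for which there is a chain $i=i_0,i_1,\dots,i_\ell$ in which each cell serves the previous one. By \eqref{eq:serve},
\[
\ell_i\le\bar\ell:=1+\log m/\log(N/c).
\]
Let $L_s$ be the Lipschitz constant of $s$, and put $K=\sqrt N(1+k+L_s+C)$. We show by induction on $\ell_i$ that $x_i$ satisfies the hypotheses of Definition~\ref{def:cell} with the envelope $K^{\ell_i+1}E$.

An entry of $x_i$ that belongs to $\xi$ has initial error at most $E_0$. It obeys its row of \eqref{eq:cell} with a disturbance of at most $k\bar\nu$. Any other entry is a component of $s(x_j)$, where $j$ serves $i$ and so $\ell_j<\ell_i$. By induction, its initial error is at most $L_sK^{\ell_i}E_0$. By \eqref{eq:P1} and $a_j=\mathbf h^{[j]}$, it obeys its row of \eqref{eq:cell} with a disturbance of at most $CK^{\ell_i}E+k\bar\nu$. This completes the induction.

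Thus \eqref{eq:P1} and \eqref{eq:P2} hold for all cells with the envelope $\bar E=K^{\bar\ell+1}E$. Since $a_1=0$, $s(x_1^*)=0$ and $\lambda\le k/2$, inequality \eqref{eq:P1} bounds $\|s(x_1)\|$ by a constant multiple of $\bar E$. By \eqref{eq:P2} with $\sigma=0$, the same is true of $\|x_1-x_1^*\|$. For $j\ge2$, \eqref{eq:P2} with $\sigma=(\mathbf x^*)^{[j]}$ gives
\[
\|x_j-x_j^*\|\le C\Big(\bar E+\sqrt c\max_{i:\ j\text{ serves }i}\|x_i-x_i^*\|\Big).
\]
This recursion reaches cell $1$ after at most $\bar\ell$ steps. The total factor is therefore at most exponential in $\bar\ell$, and so at most polynomial in $m$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass} hold, let $\gamma>0$, and let $0<\varepsilon\le\varepsilon_0$. The time-invariant, rate-aided estimator \eqref{eq:merged}, \eqref{eq:design} has order $m(n-1)+1$. For all initial states and all $t\ge t_0\ge0$, it satisfies \eqref{eq:main} with $\bar\nu=0$, and
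\[
\|\hat r_j-r_j\|\le y_{\max}\|x_j-x_j^*\| .
\]
The bound \eqref{eq:main} also holds under perturbations of the $h_j$ of size $\bar\nu\le1/8$. The numbers $\varepsilon_0,C',\alpha,\lambda$ do not depend on $m$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:cell} and Lemma~\ref{lem:share}, noting that $\|h_j+\nu_j\|\le3/2$. The projection onto the unit ball maps $x_j$ to $w_j$ and $x_j^*$ to $v_j$, which gives the bound on $\hat r_j-r_j$.
\end{proof}

Small errors in the measurements of $u$, $y_j$ and $\dot y_j$ are perturbations of this kind. The proof does not use that $u$ is the same for all landmarks. It therefore also covers moving landmarks or neighbouring agents with known velocities, if each relative motion satisfies Assumption~\ref{ass}.

\subsection{Removing the range rates}
The substitution of \cite{luenberger} cannot in general remove all the $\dot y_j$ at once, because the vector fields that they multiply need not commute. We let these fields act in turn.

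\begin{proposition}\label{prop:free}
In the setting of Theorem~\ref{thm:rate}, suppose also that $u$ is $C^1$, and that $\dot u$ is measured and has a known bound. There is an estimator \eqref{eq:form} of order $m(n-1)+1$, periodic in $t$, that does not use $\dot y$. In coordinates $\xi=\Xi(t,z,y,u)$ with $\xi-z$ bounded, it has the same outputs $\hat r_j=y_jw_j$ and satisfies \eqref{eq:main} with $\bar\nu=0$, with $\lambda/2$ in place of $\lambda$, and with new constants $C',\alpha$ independent of $m$.
\end{proposition}

\begin{proof}
We can rewrite \eqref{eq:f} as
\[
f_j=-\frac{u-\ip{u}{w_j}w_j}{y_j}-\beta_j\Big(\frac{w_j}{y_j}+\gamma u\Big).
\]
The vector $\mathbf h$ is affine in $f_1,\dots,f_m$, with coefficients that depend only on $\xi$. Hence the rate-aided estimator has the form
\begin{equation}\label{eq:nominal}
\dot\xi=F_0(u,y,\xi)+\sum_j\beta_jW_j(u,y_j,\xi),
\end{equation}
where each $W_j$ is bounded and globally Lipschitz in $\xi$.

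Let $\tilde W_j$ be a mollification of $W_j$ in $\xi$ at scale $\delta$. It has the same bound and Lipschitz constant, and $\tilde W_j-W_j=O(\delta)$. Let $\varphi_1,\dots,\varphi_m$ be smooth $1$-periodic functions with mean one and disjoint supports, and consider
\begin{equation}\label{eq:mux}
\dot\xi=F_0+\sum_j\varphi_j(t/\delta)\,\beta_j\tilde W_j .
\end{equation}

\emph{Convergence.} By Theorem~\ref{thm:rate}, $\xi^*$ solves \eqref{eq:nominal}. It also solves \eqref{eq:mux}, since all $\beta_j$ vanish along it. Put $\Gamma=\max\{1,C'm^\alpha\}$, and choose $T_1$ with $\Gamma e^{-\lambda T_1/2}\le1/2$. Take a solution of \eqref{eq:mux} on any interval of length $T_1$, with initial error $E_0$ in the maximum norm. In this paragraph, $O(\cdot)$ may depend on $m$ but not on $\delta$. The Lipschitz property gives $\xi-\xi^*=O(E_0)$ and $\dot\xi-\dot\xi^*=O(E_0)$.

We claim that $\beta_j\tilde W_j$ and its time derivative are $O(E_0)$. Indeed, $\beta_j=\ip{u}{w_j(\xi)-w_j(\xi^*)}$. The map $w_j$ is smooth near the compact set of reference states, because $\|x_i^*\|\ge1+\varepsilon/2$ for all $i$. This proves the claim for small $E_0$. For $E_0$ above any fixed threshold, it follows because $w_j$ and $\tilde W_j$ are bounded and Lipschitz, while $\dot u$, $\dot y$ and $\dot\xi^*$ are bounded.

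The function $\varphi_j(t/\delta)-1$ has a primitive of size $O(\delta)$. Integration by parts then shows that, along our solution, the difference of the right-hand sides of \eqref{eq:mux} and \eqref{eq:nominal} has integral $O(\delta E_0)$ over every subinterval. By Gronwall's inequality, the solution stays within $O(\delta E_0)$ of the solution of \eqref{eq:nominal} with the same initial state. Choose $\delta$ so that this distance is at most $\frac12e^{-\lambda T_1/2}E_0$. Each interval then reduces the error by the factor $e^{-\lambda T_1/2}$, and
\[
\|\xi(t)-\xi^*(t)\|_\infty\le2\Gamma e^{-\lambda(t-t_0)/2}\|\xi(t_0)-\xi^*(t_0)\|_\infty .
\]
As in the proof of Lemma~\ref{lem:share}, decoding $x_j$ from $\xi$ has Lipschitz constant at most $K^{\bar\ell+1}$, which is polynomial in $m$. This gives the stated bound.

\emph{Realization.} If $\varphi_j(t/\delta)\ne0$, let $\Xi(t,z,y,u)$ be the value at $\tau=y_j$ of the solution of
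\[
d\xi/d\tau=\varphi_j(t/\delta)\,\tilde W_j(u,\tau,\xi),\qquad \xi(y_{\min})=z .
\]
If all $\varphi_j(t/\delta)$ vanish, let $\Xi=z$. The map $\Xi$ is smooth and is a diffeomorphism in $z$. The quantities $\Xi-z$, $\partial_t\Xi$, $\partial_u\Xi$ and $(\partial_z\Xi)^{-1}$ are bounded. Since the supports are disjoint, $\partial_{y_j}\Xi=\varphi_j\tilde W_j$ for every $j$. The substitution $\xi=\Xi$ therefore turns \eqref{eq:mux} into
\[
\dot z=(\partial_z\Xi)^{-1}\Big(F_0+\sum_j\varphi_j\ip{u}{w_j}\tilde W_j-\partial_t\Xi-\partial_u\Xi\,\dot u\Big).
\]
The right-hand side contains no $\dot y$, is locally Lipschitz, and grows at most linearly in $z$.
\end{proof}

\subsection{Minimality}
The lower bound holds for a wider class than \eqref{eq:form}. Fix the path and the initial state. By a \emph{continuous estimator of order $q$} we mean a rule with the following two properties at each time $t$. First, the state $z(t)$ lies in a $q$-dimensional manifold $\mathcal Z$ without boundary, and is a continuous function of the range history in $C^1([0,t],[y_{\min},y_{\max}]^m)$. Second, $\hat r(t)=G_t(z(t),y(t))$ with $G_t$ continuous.

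Any dependence on time and on the path is allowed. The class contains \eqref{eq:form}, its rate-aided version, and sampled estimators with continuous updates, including those whose states are angles.

\begin{proposition}\label{prop:lower}
Suppose that the path has diameter at most $(y_{\max}-y_{\min})/2$, and put $y_0=(y_{\min}+y_{\max})/2$. For every continuous estimator of order $q\le m(n-1)$ and every $t>0$, there are landmark positions, with ranges in $[y_{\min},y_{\max}]$ at all times, such that $\max_j\|\hat r_j(t)-r_j(t)\|\ge y_0$.
\end{proposition}

\begin{proof}
Let $\mathcal M=(S^{n-1})^m$, a compact connected manifold of dimension $D=m(n-1)$. For $v\in\mathcal M$, place the landmarks at $l_j=p(t)+y_0v_j$. These positions respect the range bounds, and all ranges at time $t$ equal $y_0$. The map $Z:\mathcal M\to\mathcal Z$, $v\mapsto z(t)$, is continuous. It factors through the convex set of range histories, so it is homotopic to a constant.

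Suppose that all errors are less than $y_0$. Then $\ip{\hat r_j(t)}{v_j}>0$ for all $j$ and $v$. Consider the open set of states $z$ at which the $m$ estimates $G_t(z,(y_0,\dots,y_0))$ are all nonzero, and let $U$ be its component that contains $Z(\mathcal M)$. Normalizing the estimates defines a continuous map $\Psi:U\to\mathcal M$. No component of $\Psi(Z(v))$ is antipodal to the corresponding $v_j$, so $\Psi\circ Z$ is homotopic to the identity. Hence
\[
Z_*[\mathcal M]\ne0\quad\text{in }H_D(U;\mathbb Z_2).
\]
A connected manifold of dimension at most $D$ has nonzero $H_D$ only if it is compact and of dimension $D$ \cite[Thm.~3.26, Prop.~3.29]{hatcher}. So $U$ is compact and open, and is a whole component of $\mathcal Z$. The homotopy from $Z$ to a constant then stays in $U$. This gives $Z_*[\mathcal M]=0$, a contradiction.
\end{proof}

Combining Theorem~\ref{thm:rate} with Propositions~\ref{prop:free} and~\ref{prop:lower} solves the problem of Section~\ref{sec:pre}.

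\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold, and let the path have diameter at most $(y_{\max}-y_{\min})/2$. The smallest order of a uniformly convergent rate-aided estimator for $m$ landmarks in $\R^n$ is $m(n-1)+1$. If $u$ is $C^1$ and $\dot u$ is measured and has a known bound, the same holds for estimators \eqref{eq:form} without range rates. In both cases the minimum is attained with global exponential convergence.
\end{theorem}

\section{Extensions}
\label{sec:ext}
In this section, we show that state sharing is not particular to range measurements, and that uniformity cannot be dropped from the lower bound in the plane.

\subsection{Other contracting observers}
Many observers work in a space of higher dimension than the state they estimate. The next result shows that $m$ of them can share the excess dimensions.

\begin{theorem}\label{thm:general}
Let $M\subset\R^N$ be a smooth embedded submanifold of codimension $c$, with $1\le c<N$ and with trivial normal bundle, and let $M_0\subset M$ be compact. For $j=1,\dots,m$, let the unknown signal $\theta_j(t)\in M_0$ solve an observer equation $\dot x=f_j(t,x)$, where $f_j$ is continuous, $L$-Lipschitz in $x$, and computed from measurements. Suppose that $\|\dot\theta_j\|\le L$ and, for some $\mu_0>0$ and all $x$ and $t$,
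\begin{equation}\label{eq:contr}
\ip{x-\theta_j}{f_j(t,x)-\dot\theta_j}\le-\mu_0\|x-\theta_j\|^2 .
\end{equation}
Then there is a merged estimator of order $m(N-c)+c$ that satisfies \eqref{eq:main} and has estimates with $\|\hat\theta_j-\theta_j\|\le C\|x_j-x_j^*\|$. It depends on time and on the measurements only through the $f_j$. All constants are independent of $m$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:share}, it suffices to construct a cell. Choose a smooth orthonormal normal frame $B(\vartheta)\in\R^{N\times c}$, and tubular coordinates $x=\vartheta+B(\vartheta)\zeta$ around $M_0$, with $\vartheta\in M$ and $\zeta$ in a ball. Let $\chi$ be a smooth cutoff, compactly supported in this tube and equal to one near $M_0$. Put
\begin{gather*}
k=L^2/\mu_0,\qquad\lambda=\mu_0/4,\\
R=2+\max_{\theta\in M_0}\|\theta\|,\qquad\varepsilon'=\varepsilon/(2R\sqrt c).
\end{gather*}
Note that $\mu_0\le L\le k$. Let $\bar\zeta$ be the projection of $\zeta$ onto the ball of radius $\varepsilon$, and define
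\[
w=x-\chi B\bar\zeta,\quad s=\chi\zeta/\varepsilon',\quad X=\theta+\varepsilon'B(\theta)\sigma .
\]
The estimate is $\hat\theta=w$. It is Lipschitz in $x$, uniformly in $\varepsilon$, and equals $\theta$ at $x=X$ for small $\varepsilon$. On the tube, let $f^0$ be the vector field given in coordinates by
\[
\dot\vartheta=D\vartheta(w)f(t,w),\qquad \dot\zeta=A+k(\varepsilon'a-\bar\zeta),
\]
where $A=D\zeta(w)f(t,w)$. Put $\tilde f=\chi f^0+(1-\chi)f(t,x)$, so that $\tilde f=f(t,x)+O(\varepsilon)$ uniformly. Let $h$ be the projection of $x+\tilde f/k$ onto the ball of radius $R$.

Consider a solution as in Definition~\ref{def:cell}, and put $e=w-\theta$. Until the last paragraph, constants do not depend on $\varepsilon$. By \eqref{eq:contr} and the choice of $k$,
\[
\|x-\theta+(f(t,x)-\dot\theta)/k\|\le\big(1-\tfrac{\mu_0}{2k}\big)\|x-\theta\|.
\]
The projection fixes $\theta+\dot\theta/k$ and is $1$-Lipschitz. Hence
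\[
\tfrac{d}{dt}\|x-\theta\|\le-\tfrac{\mu_0}{2}\|x-\theta\|+C\varepsilon+E ,
\]
and so $\|x-\theta\|\le C(E+\varepsilon)$. This gives $\|e\|\le CE$ as long as $E\ge\varepsilon$. The same bound holds at $t_0$ because $w$ is Lipschitz.

Once $E\le\varepsilon$, we have $x-\theta=O(\varepsilon)$. For small $\varepsilon$, it follows that $\chi=1$ and that the projection in $h$ is inactive. The point $w$ then has coordinates $(\vartheta,\zeta-\bar\zeta)$. Also $A=O(\|e\|)$, since $D\zeta(\theta)\dot\theta=0$. Therefore
\begin{gather*}
\dot w=f(t,w)+B\omega+O(\|d\|),\\
\omega=S\big(A+k(\varepsilon'a-\bar\zeta)\big)-A=O(\varepsilon).
\end{gather*}
Here $S=0$ if $\|\zeta\|\le\varepsilon$. Otherwise $S$ is the Jacobian of $\zeta\mapsto\zeta-\bar\zeta$, which is symmetric and fixes $\zeta$. Since $\|\varepsilon'a\|\le\varepsilon/2$, in both cases
\[
\ip{\omega}{\zeta-\bar\zeta}=k\ip{\varepsilon'a-\bar\zeta}{\zeta-\bar\zeta}\le0 .
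\]
Chords of $M$ are tangent to second order, so $B^\top e=\zeta-\bar\zeta+O(\|e\|^2)$. Together with \eqref{eq:contr}, this gives
\[
\tfrac12\tfrac{d}{dt}\|e\|^2\le-(\mu_0-C\varepsilon)\|e\|^2+C\|e\|E .
\]
Fix $\varepsilon$ small enough for the above and with $C\varepsilon\le\mu_0/2$. Then $\|e\|\le CE$ at all times.

Now let constants depend on $\varepsilon$. If $\|e\|\le\varepsilon$, the coordinate formulas apply, and $A$, $\zeta-\bar\zeta$ and $\vartheta-\theta$ are $O(\|e\|)$. This gives \eqref{eq:P1} and \eqref{eq:P2}. If $\|e\|>\varepsilon$, the left-hand sides of both are at most $C(1+\|x\|+\|d\|)\le C(\|e\|+\|d\|)$, which again suffices.
\end{proof}

For example, take $m$ copies of an autonomous system of dimension $n_0$ whose trajectories stay in a compact subset of an open ball. Suppose that it has a Kazantzis--Kravaris/Luenberger observer \cite{andrieu} of dimension $N>n_0$, whose change of coordinates is a smooth embedding of the ball. The normal bundle is then trivial, and \eqref{eq:contr} holds after a linear change of variables. Theorem~\ref{thm:general} replaces the $mN$ observer states by $mn_0+N-n_0$, and the result is still time-invariant.

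\subsection{One angle per planar landmark}
By Proposition~\ref{prop:lower}, a continuous estimator with one angle per planar landmark cannot converge uniformly. It can, however, converge from all initial angles but one. The following estimator is a continuous-time relative of the one in \cite{source}, with the switching sign replaced by the curvature of the path. Its error obeys a Riccati equation, as in the theory of the Prytz planimeter \cite{foote}. We write $J$ for the rotation by $\pi/2$.

\begin{proposition}\label{prop:planar}
Let $n=2$ and $y_{\min}\le y\le y_{\max}$. Let $u$ be $C^2$ with speed bounded away from zero, and let the signed curvature $\kappa$ of the path be bounded. Let $\ell(t)=\int_0^t\|u\|$ and $\gamma>0$. With $\hat v=(\cos\hat\theta,\sin\hat\theta)$, consider
\[
\left\{\begin{aligned}
\dot z&=-\ip{u}{J\hat v}/y+\gamma\kappa y\ip{u}{\hat v}-\gamma\dot\kappa y^2/2,\\
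\hat\theta&=z+\gamma\kappa y^2/2 .
\end{aligned}\right.
\]
For every $z(0)$ modulo $2\pi$ except one, $\|\hat v-v\|=O(e^{-\gamma\ell(t)})$. The implied constant depends on $z(0)$ and on the landmark.
\end{proposition}

\begin{proof}
Let $\phi$ be the angle from $v$ to $\hat v$, and put $A=\ip{u}{v}$ and $B=\ip{u}{Jv}$. From \eqref{eq:bearing},
\[
\dot\phi=\Big(\frac Ay+\gamma\kappa yB\Big)\sin\phi+\Big(\frac By-\gamma\kappa yA\Big)(1-\cos\phi).
\]
The value $\phi=0$ is invariant. Otherwise $\chi=\cot(\phi/2)$ satisfies
\[
\dot\chi=-(A/y+\gamma\kappa yB)\chi-(B/y-\gamma\kappa yA).
\]
The unit tangent $\tau=u/\|u\|$ obeys $\dot\tau=\kappa Ju$. Hence $-\kappa yB=\ip{\dot\tau}{r}=\frac{d}{dt}\ip{\tau}{r}+\|u\|$, and the coefficient of $\chi$ is the derivative of
\[
\Lambda=\log y+\gamma\ip{\tau}{r}+\gamma\ell=\gamma\ell+O(1).
\]
The forcing term is $O(\dot\ell)$, so $e^{-\Lambda}\chi$ converges. Its limit is a nonconstant affine function of $\chi(0)$ and vanishes for exactly one initial value. For all other values, $|\chi|$ grows like $e^{\gamma\ell}$, and $\|\hat v-v\|\le2/|\chi|$.
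\end{proof}

\section{Conclusion}
Under persistent excitation and known bounds, and with landmarks allowed all around the path, uniformly convergent range-only mapping by a continuous estimator takes exactly $m(n-1)+1$ states. Global convergence thus costs one state for the whole map.

The result is theoretical and has not been tested in simulation. It counts real state variables and not bits. The scale $\varepsilon$ depends on the level of excitation, the switching period in Proposition~\ref{prop:free} depends on $m$, and we have not optimized the exponent $\alpha$. Merging the landmarks in groups of a fixed size $m_0$ removes all dependence of the constants on $m$, at the price of $n-1+1/m_0$ states per landmark. It remains open whether the minimal order can be reached without knowing the level of excitation, and what it is for landmarks with unknown velocities.

\end{document}
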